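# Macro Confounders: When They Exist and How Irregular They Must Be

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intervention on an aggregated variable has many micro-realizations. Zhu et al. (2024) ask which of them can be explained, together with the observational distribution, by a possibly confounded structural model on the macro level. For a real cause and effect with atomless interventional laws, we show that such a model with unit-level effects in a given bounded interval exists exactly when a stochastic ordering and an isoperimetric inequality hold. For centered, non-degenerate linear Gaussian data we give the answer in closed form, and we determine exactly which moments of the unit-level effects can be finite. In this setting the natural micro-realization admits no macro model with bounded effects or monotone response whenever the confounder is positively correlated with the contribution of the micro composition. This can happen although every micro effect is positive. The natural realization does always admit a model with square-integrable effects, and the exponent 2 cannot be raised. This guarantee extends to Lipschitz mechanisms with non-degenerate Gaussian inputs. For degenerate inputs it can fail for every micro-realization.

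**Keywords:** Causality, Causal Abstraction, Confounding

## 1 Introduction

Total sales, total cholesterol and hours worked are sums of parts whose effects differ. An experiment that sets such a total must decide how to divide it, and the outcome depends on this decision (Spirtes and Scheines, 2004; Rubenstein et al., 2017). Zhu et al. (2024) call the decision a *micro-realization*. They show that it determines whether the totals look confounded, that is, whether observing and intervening give different distributions. One would like to explain such a disagreement by a hidden common cause in a structural model for the totals. This meets three challenges.

**Challenge 1. A macro confounder may not exist.** Zhu et al. (2024, Appendix D) exhibit a deterministic realization for which they cannot specify one, and leave open which realizations admit one. For a discrete cause there is the classical test $P(x,y)\le P(y\mid do(x))$ (Manski, 1990; Tian and Pearl, 2000). For a continuous cause this test is empty.

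**Challenge 2. Existence depends on regularity.** If a unit's response may jump at the treatment it happened to receive, any data on a continuous cause can be explained (Section 2). The meaningful question is how well behaved the explanation can be. Work on Lipschitz responses bounds mean effects from observational data (Kim et al., 2018; Zhang, 2026). It does not decide whether entire observational and interventional laws fit one model.

**Challenge 3. The natural realization has no guarantee under micro-confounding.** Drawing the parts from their observed distribution given the total preserves unconfoundedness (Zhu et al., 2024, Theorem 3.1). For confounded parts, it was not known whether the result is consistent with any reasonable macro model.

We address these challenges for a real-valued macro cause and effect. Our contributions are as follows.

1) For atomless interventional laws, we give a necessary and sufficient condition for a macro model with unit-level effects in $[a,b]$. It uses only macro distributions and makes no assumption on the micro-model (Theorem 1).

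2) For centered, non-degenerate linear Gaussian data, we determine all attainable ranges of effects and all attainable moments, including the boundary cases (Theorems 2 and 3).

3) In that setting, the natural realization can force unbounded effects of both signs, but never effects of infinite variance (Corollary 4). The finite-variance guarantee extends to Lipschitz mechanisms with non-degenerate Gaussian inputs. Moments below 2 extend to a class of non-Gaussian models (Theorem 5). A degenerate example defeats every realization (Theorem 6).

## 2 Preliminaries: Macro models and unit-level effects

A micro-model consists of a cause $X\in\mathbb R^n$, a hidden variable $Z$ that may be dependent on $X$, and macro-variables $\bar X=\pi(X)$ and $\bar Y=h(X,Z)$. Unless stated otherwise, $\pi$ is the sum. A **micro-realization** gives, for each $x\in\mathbb R$, a law on $\pi^{-1}(x)$. Under $do(\bar X:=x)$, the vector $X$ is drawn from this law independently of $Z$. The **natural** realization uses $P(X\mid\bar X=x)$.

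Write $P$ for the observational law of $(\bar X,\bar Y)$ and $Q_x$ for the law of $\bar Y$ under $do(\bar X:=x)$. Put $Q(x,y)=Q_x((-\infty,y])$.

**Definition (macro model).** A macro model consists of a random element $U$, the **macro confounder**, and assignments $\bar X:=g(U)$ and $\bar Y:=f(\bar X,U)$ such that
$$(\bar X,\bar Y)\sim P\qquad\text{and}\qquad f(x,U)\sim Q_x\ \text{ for every }x.$$
We call $F(x)=f(x,U)$ the **response curve**.

We do not restrict the dimension of $U$. A macro model is therefore the same as a random curve $F$ with marginals $Q_x$, together with a random point on it with law $P$.

**Definition (unit-level effects).** The model has **effects in $[a,b]$** if almost surely all difference quotients of $F$ lie in $[a,b]$. For $1<p<\infty$, it has **$p$-integrable effects** if $F$ is locally absolutely continuous and $\operatorname{ess\,sup}_x E|F'(x)|^p<\infty$.

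**Remark.** Some such condition is needed. If $\bar X$ is atomless, take any process with marginals $Q_x$ and overwrite its value at $x=\bar X$ by $\bar Y$. No marginal changes, so this is a macro model. In particular, the deterministic example of Zhu et al. needs a regularity assumption, for which continuity of $F$ suffices.

All proofs are in Appendices A and B.

## 3 Which macro-interventions admit a macro confounder?

Fix real numbers $a<b$. For $\varepsilon>0$, lines of slopes $a$ and $b$ cut the plane into the **cells**
$$C_{ij}=\{(x,y):\ i\varepsilon<y-ax\le(i+1)\varepsilon,\ \ j\varepsilon<bx-y\le(j+1)\varepsilon\}.$$
A **polygon** $S$ is a finite union of cells with a common $\varepsilon$. We measure its perimeter by the variation of $Q$:
$$\operatorname{Per}_Q(S)=\sum_{[z,z']}|Q(z)-Q(z')|.$$
The sum runs over the cell sides that separate $S$ from its complement.

**Theorem 1 (isoperimetric criterion).** Let every $Q_x$ be atomless. A macro model with effects in $[a,b]$ exists if and only if both of the following hold.

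1. For every $y$, the map $x\mapsto Q(x,y+ax)$ is non-increasing and the map $x\mapsto Q(x,y+bx)$ is non-decreasing.
2. For every polygon $S$,
$$P(S)\le\tfrac12\operatorname{Per}_Q(S).\tag{1}$$

**Interpretation.** A curve with slopes in $[a,b]$ can cross a line of slope $a$ or $b$ in only one direction. The interventional laws therefore fix the expected number of exits from $S$, and this number is the right side of (1). Every unit observed in $S$ must exit at least once. The theorem says that this count is the only obstruction beyond condition 1.

For a parallelogram, (1) reads
$$P(S)\le Q(\text{top corner})-Q(\text{bottom corner}),$$
which is a continuous counterpart of $P(x,y)\le P(y\mid do(x))$.

**Remark.** Atoms can be handled by smoothing. A model exists if and only if the criterion holds after adding independent $\mathcal N(0,\delta^2)$ noise to $\bar Y$, in both $P$ and $Q_x$, for every $\delta>0$. For one direction, add the noise to the whole curve. For the other, take a weak limit as in Appendix A.1.

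## 4 Macro confounders in linear Gaussian models

Let $\bar Y=\alpha^\top X+N$, with $(X,N)$ centered and jointly Gaussian. Realize $do(\bar X:=x)$ as $X=x\Delta+\xi$, where $\sum_i\Delta_i=1$ and $\xi$ is a centered Gaussian vector with $\sum_i\xi_i=0$. Then $Q_x=\mathcal N(\beta x,s^2)$, where
$$\beta=\alpha^\top\Delta,\qquad s^2=\operatorname{Var}(\alpha^\top\xi)+\operatorname{Var}(N).$$

**Assumption G.** The pair $(\bar X,\bar Y)$ is centered Gaussian with non-singular covariance, and $Q_x=\mathcal N(\beta x,s^2)$ for some $\beta\in\mathbb R$ and $s\ge0$.

The observational law is summarized by the hyperbola
$$\sigma(t)=\operatorname{Var}(\bar Y-t\bar X)^{1/2},$$
and the realization by the point $(\beta,s)$. Points on the hyperbola are explained by linear models $\bar Y:=\beta\bar X+\text{noise}$, with noise possibly dependent on $\bar X$. The vertex corresponds to the confounding-inhibiting realizations of Zhu et al. We now describe the rest of the half-plane.

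### 4.1 Bounded effects

**Theorem 2.** Under Assumption G, a macro model with effects in a bounded interval $[a,b]$ exists if and only if $(\beta,s)$ lies in the convex hull of the arc $\{(t,\sigma(t)):a\le t\le b\}$. For $a<b$ this means that $\beta\in[a,b]$ and
$$\sigma(\beta)\ \le\ s\ \le\ \frac{(b-\beta)\,\sigma(a)+(\beta-a)\,\sigma(b)}{b-a}.$$
If $s<\sigma(\beta)$, no macro model has effects bounded from below by a constant, and none has effects bounded from above by a constant.

Since $\sigma(t)\to\infty$ as $|t|\to\infty$, a model with bounded effects exists exactly when $s\ge\sigma(\beta)$.

### 4.2 Heavy-tailed effects

Below the hyperbola, the observed residuals are more spread out than the experimental ones. Some response curves must then make short, steep excursions to the points at which they are observed. The necessary steepness can be determined exactly.

**Theorem 3.** Under Assumption G, for $1<p<\infty$, a macro model with $p$-integrable effects exists if and only if
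$$s^2\ \ge\ \Big(1-\frac1p\Big)\,\sigma(\beta)^2 .$$

### 4.3 The natural realization

The natural realization has $\Delta=\operatorname{Cov}(X,\bar X)/\operatorname{Var}(\bar X)$, and $\xi$ is distributed as $X-\bar X\Delta$. Define
$$M=\alpha^\top(X-\bar X\Delta).$$
This is the contribution to $\bar Y$ of the composition of $X$ at a fixed total.

**Corollary 4.** Consider the natural realization in the linear Gaussian micro-model, with $(\bar X,\bar Y)$ non-degenerate.

1. If $\operatorname{Cov}(M,N)\le0$, a macro model with bounded effects exists.
2. If $\operatorname{Cov}(M,N)>0$, no macro model has effects bounded from either side. In particular, none has monotone response curves. A model with $p$-integrable effects exists if and only if
$$p\ \le\ 2+\frac{\operatorname{Var}(M-N)}{2\operatorname{Cov}(M,N)}.$$

Thus $p=2$ is always attainable. When $N=M\ne0$, no larger exponent is.

## 5 Non-linear and non-Gaussian micro-models

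### 5.1 The exponent 2 persists

We describe the composition by a coordinate $R$ that is independent of the total.

**Assumption L.**

- $X=\Psi(\bar X,R)$, where $\pi(\Psi(x,r))=x$ and $R$ is independent of $\bar X$. The natural realization is taken to be the law of $\Psi(x,R)$.
- Each of $R$ and $Z$ is a standard Gaussian vector, but they need not be jointly Gaussian. They have a joint density, and the conditional densities of $R$ given $Z$ and of $Z$ given $R$ are uniformly bounded.
- The conditional densities of $\bar X$ given $(R,Z)$ are log-concave and uniformly bounded.
- The map $H(x,r,z)=h(\Psi(x,r),z)$ is Lipschitz.

Any non-degenerate jointly Gaussian $(X,Z)$ with Lipschitz $h$ satisfies this assumption after an affine change of coordinates.

**Theorem 5.** Consider the natural realization.

1. Under Assumption L, a macro model with $p$-integrable effects exists for every $1<p<2$.
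2. Let $(X,Z)$ be non-degenerate and jointly Gaussian, and let $h$ be Lipschitz. Let $\rho<1$ be the largest canonical correlation between $R$ and $Z$. Then such a model exists for every $1<p<1+1/\rho$, and in particular for $p=2$. If $\rho>0$, there is a linear $h$ for which none exists for any $p>1+1/\rho$.

The exponent has a simple source. The natural intervention replaces the joint density of $(R,Z)$ by the product of its marginals. When the conditional densities are bounded, this product is at least a constant times the *square* of the joint density.

### 5.2 A micro-model for which every realization fails

**Theorem 6.** Let $n\ge2$, $Z\sim\mathcal N(0,I_n)$, $X:=Z$ and $\bar Y:=\sum_i|X_i-Z_i|$. No micro-realization admits a macro model with $p$-integrable effects for any $p>n/(n-1)$.

The mechanism here is Lipschitz. Hence non-degeneracy cannot be dropped from Theorem 5, even if we may choose the realization with full knowledge of the micro-model.

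## 6 Example application scenarios

**Unconfounded micro-model.** A retailer has revenue $\bar Y=\alpha^\top X$, with unequal prices and non-degenerate Gaussian sales. It sets total sales by the natural realization, but scales the random fluctuations of the product mix by a factor $\lambda\in(0,1)$. Then $s=\lambda\sigma(\beta)$. No macro model with bounded effects exists, however close $\lambda$ is to 1. Moments are available exactly up to $p=1/(1-\lambda^2)$.

**Confounded micro-model.** Take the promotion model of Zhu et al. (2024, Section 3.2.1), in which $X_i:=Z_i$ and $Y_i:=\alpha_iX_i+\gamma_iZ_i$. Let there be two products with independent Gaussian sales of unit variance, prices $\alpha=(1,3)$, and half-price promotions $\gamma=\alpha/2$. After centering, the natural realization has
$$\beta=2,\qquad M=X_2-X_1,\qquad N=\tfrac12(X_1+3X_2).$$
Hence $s^2=9/2$ and $\sigma(\beta)^2=13/2$. Every additional sale raises revenue. Yet every macro model contains units whose revenue falls arbitrarily steeply as total sales rise. The best attainable exponent is $13/4$.

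**Matching supply to demand.** In Theorem 6, read $Z_i$ as demand, $X_i$ as supply and $\bar Y$ as total mismatch. With three or more products, no way of implementing a target for total supply is consistent with a macro model whose effects are square-integrable.

## 7 Conclusion

A disagreement between observation and intervention on the macro level cannot always be attributed to a well-behaved hidden cause. For bounded effects, an isoperimetric inequality decides when it can. For centered Gaussian data, the position of one point relative to a hyperbola also decides which moments are attainable.

Our results concern one real cause and one real effect. The Gaussian impossibility results are about exact reproduction of the distributions and use their tails, and we have not studied finite-sample tests. We also do not know whether $p=2$ itself is always attainable under Assumption L.

## References

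- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
- S. Balakrishnan, E. Kennedy, L. Wasserman. Conservative inference for counterfactuals. arXiv:2310.12757, 2023.
- B. Dacorogna, J. Moser. On a partial differential equation involving the Jacobian determinant. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7, 1990.
- D. Gale. A theorem on flows in networks. *Pacific J. Math.* 7, 1957.
- F. Gunsilius. Testability of instrument validity under continuous endogenous variables. arXiv:1806.09517, 2019.
- H. Kaido, K. Ponomarev. Testing exclusion and shape restrictions in potential outcomes models. arXiv:2512.20851, 2025.
- W. Kim, K. Kwon, S. Kwon, S. Lee. The identification power of smoothness assumptions in models with counterfactual outcomes. *Quantitative Economics* 9, 2018.
- C. Manski. Nonparametric bounds on treatment effects. *American Economic Review* 80, 1990.
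- C. Manski. Monotone treatment response. *Econometrica* 65, 1997.
- P. Rubenstein, S. Weichwald, S. Bongers, J. Mooij, D. Janzing, M. Grosse-Wentrup, B. Schölkopf. Causal consistency of structural equation models. *UAI*, 2017.
- P. Spirtes, R. Scheines. Causal inference of ambiguous manipulations. *Philosophy of Science* 71, 2004.
- J. Tian, J. Pearl. Probabilities of causation: bounds and identification. *Ann. Math. Artif. Intell.* 28, 2000.
- D. Tsao, K. Muandet, F. Eberhardt, E. Perković. Lost in aggregation: the causal interpretation of the instrumental variable estimand. arXiv:2601.12120, 2026.
- T. VanderWeele, M. Hernán. Causal inference under multiple versions of treatment. *J. Causal Inference* 1, 2013.
- D. Wilson. Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). *Fields Institute Communications* 26, 2000.
- K. Xia, E. Bareinboim. Causal abstraction inference under lossy representations. *ICML*, 2025.
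- J. Zhang. Sharp bounds on continuous treatment effects under unobserved confounding. arXiv:2610.33278, 2026.
- Y. Zhu, K. Budhathoki, J. Kübler, D. Janzing. Meaningful causal aggregation and paradoxical confounding. *CLeaR*, 2024.

## Appendix A Proofs

### A.1 Section 3

We use Gale's theorem (1957) in the following form. Consider a finite directed network with capacities $c\ge0$ and prescribed net outflows $d$ that sum to zero. A flow between $0$ and $c$ with these net outflows exists if and only if, for every vertex set $S$, the sum $d(S)$ is at most the total capacity of the arcs leaving $S$.

**Proof of Theorem 1.** Condition 1 is necessary because $F(x)-ax$ is non-decreasing and $F(x)-bx$ is non-increasing. We assume it from now on.

*The network.* Fix $\varepsilon$ and use the coordinates $u=y-ax$ and $w=bx-y$. A curve has slopes in $[a,b]$ exactly when both coordinates are non-decreasing along it. Let $Q_{ij}$ be the value of $Q$ at the corner $(u,w)=(i\varepsilon,j\varepsilon)$. By condition 1, $Q_{ij}$ is non-decreasing in $i$ and non-increasing in $j$.

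Put $x_k=k\varepsilon/(b-a)$, and let *layer* $k$ consist of the cells with $i+j+1=k$. Their vertical diagonals cover the line $x=x_k$. The diagonal of $C_{ij}$ has $Q_{x_k}$-mass
$$m_{ij}=Q_{i+1,j}-Q_{i,j+1}.$$
Join each cell to two cells of the next layer by arcs with capacities
$$c(C_{ij}\to C_{i+1,j})=Q_{i+1,j}-Q_{i+1,j+1},\qquad c(C_{ij}\to C_{i,j+1})=Q_{i+1,j+1}-Q_{i,j+1}.$$
Each capacity is the variation of $Q$ along the side that the arc crosses. The capacities entering $C_{ij}$ sum to $m_{ij}$, and so do those leaving it. The arcs leaving a polygon $S$ therefore have total capacity $\frac12\operatorname{Per}_Q(S)$.

*Necessity of (1).* Since the $Q_{x_k}$ are atomless, the response curve almost surely avoids all corners. At each $x_k$ it lies in the interior of a cell of layer $k$. By monotonicity of $u$ and $w$, consecutive cells are joined by an arc, and the curve stays in their union between $x_k$ and $x_{k+1}$.

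Write $u(x)=F(x)-ax$. The arc $C_{ij}\to C_{i+1,j}$ is used exactly when $u(x_k)<(i+1)\varepsilon<u(x_{k+1})$, where $k=i+j+1$. This event has probability $Q_{i+1,j}-Q_{i+1,j+1}$. Subtracting from $m_{ij}$ treats the other arc. So every arc is used with probability equal to its capacity.

If $(\bar X,\bar Y)\in S$, the path of cells visits the finite set $S$ and later leaves it. A union bound over the arcs leaving $S$ gives (1).

*Sufficiency.* Take a finite set $K$ of cells and merge all other cells into one vertex. Prescribe net outflow $P(C)$ at each $C\in K$, and $-P(K)$ at the merged vertex. Gale's condition for subsets of $K$ is (1). For sets containing the merged vertex it is trivial, because their prescribed outflow is non-positive.

Let $K$ increase to the set of all cells and pass to a diagonal subsequence. We obtain a flow $0\le\varphi\le c$ with
$$\varphi_{\rm out}(C)=\varphi_{\rm in}(C)+P(C)\quad\text{for every cell }C.$$
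Consequently $(c-\varphi)_{\rm in}(C)=(c-\varphi)_{\rm out}(C)+P(C)$.

Consider a walker that moves along arcs and is either marked or unmarked. Among the arcs $e$ from layer $k$ to layer $k+1$, give the state "on $e$, marked" probability $\varphi(e)$ and the state "on $e$, unmarked" probability $c(e)-\varphi(e)$. These probabilities sum to one. Define transitions as follows.

- An unmarked walker entering $C$ becomes marked with probability $P(C)/(c-\varphi)_{\rm in}(C)$. A marked walker stays marked.
- The walker then leaves $C$ along an arc chosen proportionally to $\varphi$ if it is marked, and proportionally to $c-\varphi$ otherwise.

By the two balance equations, these transitions carry each layer's law to the next. Kolmogorov's extension theorem gives a walk indexed by $k\in\mathbb Z$. It visits $C_{ij}$ with probability $m_{ij}$, and it becomes marked in $C$ with probability $P(C)$. The latter events are disjoint and have total probability one.

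Join the centers of the visited cells to obtain a curve $F_\varepsilon$ with slopes $a$ and $b$. Let $(X_\varepsilon,Y_\varepsilon)$ be the center of the cell in which the walker becomes marked. This point lies on $F_\varepsilon$, and its law tends to $P$ as $\varepsilon\to0$. The law of $F_\varepsilon(x_k)$ is $Q_{x_k}$ rounded by at most $\varepsilon/2$.

The curves are uniformly Lipschitz and $F_\varepsilon(0)$ is tight. Hence $(F_\varepsilon,X_\varepsilon,Y_\varepsilon)$ has a weak subsequential limit $(F,\bar X,\bar Y)$, where curves converge locally uniformly. The constraints on the slopes and the identity $\bar Y=F(\bar X)$ are closed, so they pass to the limit.

Finally, condition 1 gives, for $x'>x$,
$$Q(x,y-b(x'-x))\le Q(x',y)\le Q(x,y-a(x'-x)).$$
Thus $x\mapsto Q_x$ is weakly continuous, and $F(x)\sim Q_x$ for every $x$. Take $U=(F,\bar X)$. ∎

### A.2 Section 4

Put $W=\bar Y-\beta\bar X$ and $v=\sigma(\beta)^2>0$. In any macro model, the curve $V(x)=F(x)-\beta x$ satisfies $V(x)\sim\mathcal N(0,s^2)$ and $V(\bar X)=W$.

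Given $W$, the variable $\bar X$ has law $\mathcal N(kW,\eta^2)$ for constants $k$ and $\eta>0$. Let $I_t=[kt,kt+1]$. For $W\in[t+1,t+2]$, the conditional probability that $\bar X\in I_t$ is bounded below by a positive constant independent of $t$. Hence, as $t\to\infty$,
$$\Pr(\bar X\in I_t,\ W\ge t+1)\ \ge\ \exp\!\big(-t^2/(2v)-O(t)\big).\tag{2}$$

We also use Archimedes' theorem. If $\zeta\sim\mathcal N(0,I_3)$ and $L=|\zeta|$, then given $L$, each linear form $\langle e,\zeta\rangle$ is uniform on $[-L|e|,L|e|]$.

**Proof of Theorem 2.** *One-sided bounds.* Suppose the effects are at least $a$. On the event in (2),
$$V(kt+1)\ge t+1-|a-\beta|.$$
Comparing the tail of $\mathcal N(0,s^2)$ with (2) gives $s^2\ge v$. If the effects are at most $b$, use $V(kt)\ge t+1-|b-\beta|$ instead. This proves the last assertion and the necessity of $s\ge\sigma(\beta)$.

*The chord bound.* Taking expectations shows that $\beta\in[a,b]$. If $a=b$, then $V$ is constant and $s=\sigma(\beta)$. Let $a<b$, and let $s^*$ denote the upper bound in the theorem. Since the curve passes through $(\bar X,\bar Y)$,
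$$V(x)\le\max\{\bar Y-a\bar X-(\beta-a)x,\ \ \bar Y-b\bar X+(b-\beta)x\}.$$
For $t>0$, choose $x=t(\sigma(a)-\sigma(b))/(b-a)$. Then
$$t\sigma(a)-(\beta-a)x=t\sigma(b)+(b-\beta)x=ts^*.$$
With $\bar\Phi$ the standard normal tail, a union bound gives $\bar\Phi(ts^*/s)\le2\bar\Phi(t)$. Letting $t\to\infty$ yields $s\le s^*$.

*Construction.* If $s=\sigma(\beta)$, take $F(x)=\beta x+W$. Otherwise $a<\beta<b$. Shrinking $[a,b]$ continuously towards $\beta$, we may assume $s=s^*$. With $\ell_+=b-\beta$ and $\ell_-=\beta-a$, this reads
$$s\Big(\frac1{\ell_+}+\frac1{\ell_-}\Big)=\frac{\sigma(b)}{\ell_+}+\frac{\sigma(a)}{\ell_-}.\tag{3}$$

Represent $(\bar X,\bar Y)$ as a linear function of $\zeta\sim\mathcal N(0,I_3)$, and put $L=|\zeta|$. Let $T$ be the periodic zigzag between $-Ls$ and $Ls$ that rises with slope $\ell_+$, falls with slope $-\ell_-$, and rises through $T(0)=0$. By (3), its period is $\Pi=\Pi_++\Pi_-$, where
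$$\Pi_+=2L\sigma(b)/\ell_+,\qquad \Pi_-=2L\sigma(a)/\ell_-.$$
It falls through zero at $\Pi/2$. The ratio $\Pi_+/\Pi$ is not random, so we may toss a coin independent of $\zeta$ and set
$$\theta=\begin{cases}(\bar Y-b\bar X)/\ell_+&\text{with probability }\Pi_+/\Pi,\\ \Pi/2-(\bar Y-a\bar X)/\ell_-&\text{with probability }\Pi_-/\Pi.\end{cases}$$
Define $F(x)=\beta x+T(x+\theta)$. Its slopes are $a$ and $b$.

In the two cases, $\bar X+\theta$ equals $W/\ell_+$ and $\Pi/2-W/\ell_-$ respectively. Since $|W|\le L\sigma(\beta)\le Ls$, both cases give $T(\bar X+\theta)=W$. Thus $F(\bar X)=\bar Y$.

Given $L$, Archimedes' theorem makes $\theta$ uniform on $[-\Pi_+/2,\Pi_+/2]$ in the first case and on $[\Pi_+/2,\Pi_+/2+\Pi_-]$ in the second. The two cases have probabilities proportional to these lengths, so $\theta$ is uniform over a full period. Hence, given $L$, the value $T(x+\theta)$ is uniform on $[-Ls,Ls]$ for every $x$. By Archimedes' theorem again, its unconditional law is $\mathcal N(0,s^2)$. ∎

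**Proof of Theorem 3.** Suppose the effects are $p$-integrable. Apply Lemma 7 to $V$ on $I_t$ with $\delta=1$. The left side of (2) is then at most $q+\Lambda q^{1-1/p}$, where $q=\Pr(\mathcal N(0,s^2)>t)$. This rules out $s=0$. For $s>0$, comparing exponents gives $(1-1/p)/s^2\le1/v$.

Conversely, if $s^2\ge v$, use Theorem 2. Otherwise the stated inequality gives $s>0$, and we rescale $\bar Y$ so that $s=1$. Then $v>1$ and $p\le v/(v-1)$. Lemmas 9 and 8 provide a curve $V$, and $F(x)=\beta x+V(x)$ is the required model. ∎

**Proof of Corollary 4.** Observationally, $\bar Y-\beta\bar X=M+N$. Under the intervention, $M$ is replaced by a copy independent of $N$. Therefore
$$\sigma(\beta)^2-s^2=2\operatorname{Cov}(M,N),\qquad \sigma(\beta)^2=\operatorname{Var}(M-N)+4\operatorname{Cov}(M,N).$$
Substitute these into Theorems 2 and 3. ∎

### A.3 Section 5

**Proof of Theorem 5.** Let $W=(R,Z)\in\mathbb R^d$ have law $\mu$, and let $\nu=\mathcal N(0,I_d)$. Under the natural realization, $Q_x$ is the image of $\nu$ under $H(x,\cdot)$.

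Suppose that $V$ is a curve as in Lemma 8. Then $F(x)=H(x,V(x))$ is a macro model, and
$$|F'|\le\operatorname{Lip}(H)\,(1+|V'|)\quad\text{almost everywhere}.$$
It therefore suffices to check the hypothesis of Lemma 10.

For part 1, bounded conditional densities make the joint density at most $Ce^{-|r|^2/2}$ and also at most $Ce^{-|z|^2/2}$. Taking the geometric mean bounds it by $Ce^{-(|r|^2+|z|^2)/4}$. Lemma 10 applies with $v=2$, and Lemma 8 applies in its log-concave case.

For part 2, the covariance of $W$ has eigenvalues in $[1-\rho,1+\rho]$. Lemma 10 applies with every $v>1+\rho$, which covers every $p<1+1/\rho$. Lemma 8 applies in its Gaussian case.

For sharpness, let $R_1$ and $Z_1$ be the first pair of canonical variables, and put $\bar Y=R_1+Z_1$. This is linear in the centered $(X,Z)$. It gives $\beta=0$, $s^2=2$ and $\sigma(0)^2=2+2\rho$. Theorem 3 then requires $p\le1+1/\rho$. ∎

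**Proof of Theorem 6.** Observationally, $\bar Y=0$. Under any realization, $X$ is independent of $Z$, so
$$\Pr(\bar Y<\delta\mid do(\bar X:=x))\le(2\delta/\sqrt{2\pi})^n\le\delta^n.$$
Suppose a macro model has $p$-integrable effects. Apply Lemma 7 to $V=-F$ with $I=[0,1]$ and $t=-\delta$. This gives
$$0<\Pr(\bar X\in[0,1])\le\delta^n+\Lambda\,\delta^{\,n(1-1/p)-1}.$$
If $p>n/(n-1)$, the right side tends to zero with $\delta$, a contradiction. ∎

## Appendix B Auxiliary lemmas

Throughout, $1<p<\infty$.

**Lemma 7 (level crossings).** Let $V$ be a random locally absolutely continuous real function with $\|V'(x)\|_p\le\Lambda$ for almost every $x$. Let $I$ be a closed interval of length 1, let $t\in\mathbb R$ and $\delta>0$, and put $q=\sup_{x\in I}\Pr(V(x)>t)$. Then, for any real random variable $\bar X$,
$$\Pr(\bar X\in I,\ V(\bar X)\ge t+\delta)\le q+\Lambda q^{1-1/p}/\delta.$$

*Proof.* Let $\chi(y)=\min\{1,(y-t)_+/\delta\}$ and fix $x_0\in I$. On the stated event,
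$$1=\chi(V(\bar X))\le\chi(V(x_0))+\delta^{-1}\int_I|V'(x)|\,\mathbf 1_{\{V(x)>t\}}\,dx.$$
Take expectations and apply Hölder's inequality. ∎

Let $\nu=\mathcal N(0,I_d)$. A **$p$-tour from $\mu$** is a random absolutely continuous path $\psi:[0,1]\to\mathbb R^d$ such that
$$\psi(0)\sim\mu,\qquad E\int_0^1\delta_{\psi(\theta)}\,d\theta=\nu,\qquad E\int_0^1|\psi'|^p\,d\theta<\infty.$$
We call the second quantity its *occupation measure* and the third its *energy*.

**Lemma 8 (repeating a tour).** Let $(\bar X,W)$ be given, with $W\sim\mu$, and suppose that a $p$-tour from $\mu$ exists. Assume one of the following:

- given $W$, the variable $\bar X$ is Gaussian with a fixed positive variance;
- $p<2$, and the conditional densities of $\bar X$ given $W$ are log-concave and uniformly bounded.

Then there is a random locally absolutely continuous curve $V$, defined jointly with a copy of $(\bar X,W)$, such that $V(\bar X)=W$, $V(x)\sim\nu$ for every $x$, and $\operatorname{ess\,sup}_xE|V'(x)|^p<\infty$.

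*Proof.* We first write each conditional law of $\bar X$ as a mixture of uniform laws on intervals, in such a way that the length $D$ satisfies
$$\sup_wE[D^{-p}\mid W=w]<\infty.\tag{4}$$

In the Gaussian case we use the layering of Wilson (2000). Put $r(y)=\sqrt{2\log(1/y)}$ and $J_y=(-r(1-y),r(y))$ for $0<y<1$. Then
$$\int_0^1\mathbf 1_{J_y}(x)\,dy=e^{-x^2/2},\qquad |J_y|\ge r(1/2)>1.$$
Choosing $y$ with density proportional to $|J_y|$, and then a uniform point of $J_y$, produces a standard Gaussian. Translating and scaling gives (4).

In the log-concave case, let $B$ be the supremum of the density. Use its superlevel sets at heights $Be^{-t}$, for $t>0$. Their lengths $\ell(t)$ form a non-negative, non-decreasing concave function, so
$$\min(t,1)\,\ell(1)\le\ell(t)\le\max(t,1)\,\ell(1).$$
Since $1=B\int_0^\infty\ell(t)e^{-t}dt\le2B\ell(1)$, we obtain
$$E[D^{-p}\mid W]=B\int_0^\infty\ell(t)^{1-p}e^{-t}dt\le2^{p-1}B^p\int_0^\infty\min(t,1)^{1-p}e^{-t}dt.$$
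The last integral is finite for $p<2$. This proves (4).

Now draw a tour $\psi$ and put $W=\psi(0)$. Given $\psi$, draw an interval from the mixture belonging to $W$, and draw $\bar X$ uniformly from that interval. Set
$$V(x)=\psi\Big(\operatorname{dist}\big(2(x-\bar X)/D,\ 2\mathbb Z\big)\Big).$$
Then $V(\bar X)=W$. Given $\psi$ and the interval, the argument of $\psi$ is uniform on $[0,1]$ for every fixed $x$. Hence $V(x)\sim\nu$, and
$$E|V'(x)|^p=E\Big[(2/D)^p\int_0^1|\psi'|^p\,d\theta\Big].$$
This is finite by (4) and does not depend on $x$. ∎

**Lemma 9 (the critical tour on the line).** If $v>1$ and $p\le v/(v-1)$, there is a $p$-tour from $\mathcal N(0,v)$.

*Proof.* Let $W\sim\mathcal N(0,v)$ and $G(r)=\Pr(|W|>r)$. Let $\phi$ be the density of the absolute value of a standard Gaussian. Define
$$\tau(r)=\varepsilon\int_0^r\frac{\phi(t)}{G(t)}\,dt.$$
The integral converges at infinity because $v>1$. Choose $\varepsilon$ so that $\tau(\infty)=1/2$.

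First move from $W$ to $0$, passing absolute level $r$ at speed $1/\tau'(r)$. This takes time $\tau(|W|)\le1/2$. The expected time spent at absolute level $dr$ is
$$G(r)\tau'(r)\,dr=\varepsilon\phi(r)\,dr.$$
By symmetry, this stage has occupation measure $\varepsilon\nu$. In particular, $E\tau(|W|)=\varepsilon$. Using $G(r)\le C(1+r)^{-1}e^{-r^2/(2v)}$, its energy is
$$\varepsilon^{1-p}\int_0^\infty G^p\phi^{1-p}\,dr\le C'\int_0^\infty(1+r)^{-p}\exp\!\Big(-\frac{r^2}2\Big[\frac pv-(p-1)\Big]\Big)dr.$$
The bracket is non-negative and $p>1$, so the energy is finite, including at $p=v/(v-1)$.

In the remaining time, move at constant speed from $0$ to $\pm L$. Here the sign is fair, $L$ is the norm of a standard Gaussian vector in $\mathbb R^3$, and both are independent of each other and of $W$. By Archimedes' theorem, this stage has occupation measure $(1-\varepsilon)\nu$. Its energy is at most $2^{p-1}EL^p$. ∎

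**Lemma 10 (tours in higher dimension).** Suppose that $\mu\le C\,\mathcal N(0,vI_d)$ as measures, where $v>1$ and $p<v/(v-1)$. Then there is a $p$-tour from $\mu$.

*Proof.* *First stage.* Let $W\sim\mu$ and $W'\sim\nu$ be independent, and put $\gamma(t)=(1-t)W+tW'$ for $t\in[0,1]$. The law of $\gamma(t)$ is at most $C\,\mathcal N(0,v_tI_d)$, where $v_t=(1-t)^2v+t^2\in[1/2,v]$. Its density is therefore at most $C_1e^{-|w|^2/(2v)}$, uniformly in $t$.

Put $\kappa=1-1/v$, and traverse $\gamma$ with the clock
$$d\theta=\varepsilon\,e^{-\kappa|\gamma(t)|^2/2}\,dt.$$
This takes time at most $\varepsilon$. Then wait at $W'$ until time $\varepsilon$. The occupation measure $o$ of this stage has mass $\varepsilon$ and satisfies $o\le C_2\varepsilon\nu$, where $C_2$ does not depend on $\varepsilon$. Its energy is
$$\varepsilon^{1-p}\int_0^1E\Big[|W'-W|^p\,e^{(p-1)\kappa|\gamma(t)|^2/2}\Big]dt.$$
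This is finite by Hölder's inequality, because $(p-1)\kappa<1/v$.

*Second stage.* Write $(\nu-o)/(1-\varepsilon)=(1+\omega)\nu$. Then $\int\omega\,d\nu=0$, and $|\omega|\le1/4$ if $\varepsilon$ is small. The probability measures
$$m_t=(1+2t\omega)\nu,\qquad 0\le t\le1,$$
start at $\nu$ and have time average $(1+\omega)\nu$. We realize them by a path, using the device of Dacorogna and Moser (1990).

Let $T_r$ be the Ornstein–Uhlenbeck semigroup, and define the vector field $A=\int_0^\infty\nabla T_r\omega\,dr$. It is bounded, because
$$|\nabla T_r\omega|\le e^{-r}(1-e^{-2r})^{-1/2}\|\omega\|_\infty.$$
For every smooth compactly supported $\chi$, Gaussian integration by parts gives
$$\int\nabla\chi\cdot A\,d\nu=-\int_0^\infty\frac d{dr}\Big(\int\chi\,T_r\omega\,d\nu\Big)dr=\int\chi\,\omega\,d\nu.$$
Hence $m_t$ solves the continuity equation $\partial_tm_t+\operatorname{div}(u_tm_t)=0$ with the bounded velocity $u_t=2A/(1+2t\omega)$.

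We now apply the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). It states, in particular, that a weakly continuous probability solution with bounded Borel velocity is the family of marginals of a random integral curve of that velocity. Draw this curve conditionally on starting at $W'$, and run it during $[\varepsilon,1]$. Its speed is bounded, and its occupation measure is $(1-\varepsilon)(1+\omega)\nu=\nu-o$. The two stages together form the required tour. ∎

## Appendix C More detailed discussion of related work

The closest work is Zhu et al. (2024), whose question and definitions we use. Their deterministic example has $s=0$. Theorem 3 shows that the obstruction extends to stochastic realizations and measures it exactly. The natural realization also appears in VanderWeele and Hernán (2013).

Tsao et al. (2026) study Gaussian realizations and determine when an instrumental variable estimand equals the mean effect $\beta$. That effect does not depend on the covariance of the realization. Theorems 2 and 3 show that the existence of a regular macro model does depend on it.

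Xia and Bareinboim (2025) construct high-level structural models for lossy abstractions over finite domains. Their low-level interventions may depend on the confounding variables of the intervened cluster. Here, as in Zhu et al., the realization is independent of the hidden confounder.

That continuous treatments are untestable without regularity, and become testable with it, is the theme of Gunsilius (2019) for instruments. Manski (1997) bounds outcomes using monotone envelopes through the observed point. Kim et al. (2018) and Zhang (2026) use Lipschitz envelopes for means. Our chord bound is an envelope argument of this kind. The sufficiency results require more, because a single family of curves must reproduce every $Q_x$ at once.

Kaido and Ponomarev (2025) give graph-based testable implications of shape restrictions for multi-valued treatments. Theorem 1 gives an explicit criterion for a continuum of treatments. Balakrishnan et al. (2023) couple interventional marginals by optimal transport. Our problem has the further constraint that the curves pass through a random point with the observed law.

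Gale's theorem, Archimedes' theorem, Wilson's layering, the Dacorogna–Moser construction and the superposition principle are established tools, and Lemma 7 is a standard level-crossing estimate. To our knowledge, the criterion of Theorem 1, the Gaussian thresholds and their consequences for aggregation are new.
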